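\documentclass[aps,onecolumn,11pt,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Minimum Relative Entropy Distributions With a Large Mean:\\ When and How Fast They Become Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $p_\mu$ minimize the relative entropy with respect to a prior density $q$ of finite entropy, among distributions with mean $\mu$. For priors on $\R^d$ with all exponential moments and with support in no half-space, we give a necessary and sufficient condition for $p_\mu$ to become Gaussian in relative entropy as $|\mu|\to\infty$. We also characterize the priors achieving any given rate that varies by a bounded factor over one standard deviation. On the line, a tail $\exp[-(C+o(1))x^\alpha]$ with $\alpha>1$ does not by itself imply convergence, contrary to a claim of Smerlak. For $\alpha\neq2$ it does impose a speed limit of order $\mu^{-\alpha}$, whose sharp constant we find. Finally we prove an $H$-theorem, valid at all times, for smooth one-dimensional priors $e^{-V}$ such that $(V'')^{-1/2}$ is concave on a half-line, or convex and decreasing on the line.
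\end{abstract}
\maketitle

\section{Introduction}

The information gained in passing from a prior density $q$ to a density $p$ is the relative entropy
\[
D(p\Vert q)=\int p\ln\frac pq .
\]
Jaynes' rule of inference \cite{Jaynes} selects the $p$ that makes this gain smallest given the data. When the datum is the mean $\mu$, the rule selects an exponential tilt $p_\mu$ of $q$. Let $g_\mu$ be the standardized version of $p_\mu$, $\phi$ the standard Gaussian density and $S$ the differential entropy. Our subject is the large-$\mu$ behavior of
\[
\cD(\mu)=D(g_\mu\Vert\phi)=S(\phi)-S(g_\mu).
\]

Smerlak \cite{Smerlak} considered priors on the line with
\begin{equation}\label{tail}
-\ln\int_x^\infty q\underset{x\to\infty}{\sim} Cx^\alpha,\qquad C>0,\ \alpha>1 .
\end{equation}
He asserted that $g_\mu\to\phi$, with $\cD(\mu)=O(\mu^{-\alpha})$ and an explicit leading coefficient. He inferred that standardized entropy eventually increases under natural selection, and he asked for a Lyapunov function. His argument differentiates an asymptotic equivalence repeatedly, and \eqref{tail} is in fact not sufficient. The analytic, log-concave prior
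\begin{equation}\label{counter}
q(x)\propto\exp\left(-\tfrac12x^2+\tfrac12\cos x\right)
\end{equation}
satisfies \eqref{tail}, but $p_{\mu+2\pi}(x)=p_\mu(x-2\pi)$. Thus $g_\mu$ is periodic in $\mu$ and is never Gaussian.

The closest rigorous work is that of Balkema, Kl\"uppelberg and Resnick. They proved asymptotic normality for densities that are pointwise asymptotic to a regular log-concave function \cite{BKR93}. They also found all weak limits on the line \cite{BKR99}, and described the domains of weak attraction through the Laplace transform \cite{BKR03}. Barndorff-Nielsen and Kl\"uppelberg \cite{BNK} gave sufficient conditions for log-concave densities on $\R^d$, and Biret, Broniatowski and Cao \cite{BBC} obtained moment asymptotics for smooth tails. To our knowledge, neither the priors with $\cD\to0$ nor those with a prescribed entropic rate have been characterized, even on the line.

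Here we do both, in every dimension, under the standing assumptions of the next section (Theorem~\ref{main}). We assume no continuity, positivity or log-concavity of $q$. Under \eqref{tail} with $\alpha\ne2$, we show that no prior converges faster than $\mu^{-\alpha}$, and we find the best constant (Theorem~\ref{line}). We then identify two classes of priors on the line for which entropy is a Lyapunov function, and we prove a partial converse (Theorem~\ref{H}). The $H$-theorem for natural selection follows under a condition on the tail alone (Theorem~\ref{selection}).

\section{Main result}

Let $q$ be a probability density on $\R^d$. We assume that $\int q|\ln q|<\infty$, that $\psi(\lambda)=\ln\int e^{\lambda\cdot x}q$ is finite for all $\lambda$, and that no half-space contains the support of $q$. Then $\psi$ and its Legendre transform $\psi^*$ are smooth and superlinear, and their gradients are mutually inverse diffeomorphisms of $\R^d$. The minimizer with mean $\mu=\nabla\psi(\lambda)$ is
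\[
p_\mu(x)=e^{\lambda\cdot x-\psi(\lambda)}q(x).
\]
Its covariance is $\Sigma_\mu=\nabla^2\psi^*(\mu)^{-1}$, and $g_\mu$ is the density of $\Sigma_\mu^{-1/2}(X-\mu)$ for $X\sim p_\mu$.

We compare $q$ with $e^{-V}$, where $V$ is a superlinear $C^3$ function with positive definite Hessian. Such a $V$ defines norms $|v|_x^2=v\cdot\nabla^2V(x)v$, ellipsoids $E(x,r)=\{x+v:|v|_x\le r\}$ and a Riemannian distance $\rho$. Let $\|\cdot\|_x$ be the Hilbert--Schmidt norm of tensors induced by $|\cdot|_x$, and put $\Phi(t)=t\ln t-t+1\geq0$. Define the \emph{anharmonicity} and the \emph{roughness} by
\[
\kappa(x)=\|\nabla^3V(x)\|_x,\qquad
\eta(x)=\frac1{|E(x,1)|}\int_{E(x,1)}\Phi(qe^V).
\]
We call $V$ \emph{admissible} if $\kappa\to0$ at infinity, and a \emph{potential for $q$} if moreover $\eta\to0$. A \emph{gauge} for $V$ is a positive function $\epsilon$, tending to zero at infinity, such that $\ln\epsilon$ is $\rho$-Lipschitz.

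For $d=1$ put $s=(V'')^{-1/2}$. Then $E(x,1)=[x-s,x+s]$ and $\kappa=2|s'|$. An admissible $V$ has $s=o(|x|)$, so $(1+x^2)^{-\beta/2}$ is a gauge for every $\beta>0$.

\begin{theorem}\label{main}
Under the standing assumptions, the following hold as $|\mu|\to\infty$.

(a) $\cD(\mu)\to0$ if and only if $q$ has a potential. Every potential satisfies $\nabla^2V(\mu)\sim\Sigma_\mu^{-1}$ as quadratic forms, so all potentials have the same gauges.

(b) Suppose $q$ has a potential and $\epsilon$ is a gauge. Then $\cD=O(\epsilon)$ if and only if some potential satisfies $\kappa^2+\eta=O(\epsilon)$. One potential serves for all such gauges. Outside a compact set it equals
\[
V_0(x)=\psi^*(x)+\tfrac12\ln\det(2\pi\Sigma_x).
\]

(c) Suppose a potential and a gauge satisfy $\kappa^2=O(\epsilon)$, $\eta=o(\epsilon)$ and
\begin{equation}\label{flat}
\sup_{y\in E(x,1)}\|\nabla^3V(y)-\nabla^3V(x)\|_x^2=o(\epsilon(x)).
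\end{equation}
Then $\cD(\mu)=\kappa(\mu)^2/12+o(\epsilon(\mu))$.
\end{theorem}

The proof begins with the geometry of an admissible function.\footnote{Several ingredients have precedents. Lemma~\ref{geom} adapts the calculus of self-concordant functions \cite{NN}. The function $e^{-V_0}$ is the saddlepoint approximation \cite{Daniels}. Perturbations that are small only on average appear, for weak convergence, as the ``roughenings'' of \cite{BE}. The factor $1/12$ also occurs in the entropic central limit theorem \cite{BCG}, and the cubic term in Laplace's method is analyzed for smooth posteriors in \cite{Kat}.} For $m\in\R^d$ let
\[
W(x)=V(x)-V(m)-\nabla V(m)\cdot(x-m)\ge0,
\]
and let $\ell(x)$ be the Riemannian length of the segment $[m,x]$. Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on the points involved, $m$ included.

\begin{lemma}\label{geom}
Let $V$ be admissible. There is $r\in(0,\frac14]$ such that:

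(i) $\frac12|v|_x\le|v|_y\le2|v|_x$ for $y\in E(x,2r)$, and $|x-m|_m\lesssim1+W(x)$;

(ii) $W(y)\le\frac32W(x)+O(1)$ for $y\in E(x,r)$;

(iii) as $|x|\to\infty$ we have $\rho(0,x)\to\infty$, and for fixed $R$, uniformly in $y\in E(x,R)$, eventually $\rho(x,y)\le2R$ and $\nabla^2V(y)\sim\nabla^2V(x)$;

(iv) $\ell\le\delta W+O_\delta(1)$ for every $\delta>0$.
\end{lemma}

\begin{proof}
On a ray $m+t\theta$ with $|\theta|_m=1$, put $w(t)=W(m+t\theta)$ and $b=(w'')^{-1/2}$. Then $b(0)=1$ and $d\ell=dt/b$. For any fixed $v\neq0$ the definition of $\kappa$ gives
\begin{equation}\label{sc}
|b'|\le\kappa/2,\qquad \left|\frac d{d\ell}\ln|v|^2_{m+t\theta}\right|\le\kappa .
\end{equation}
Since $\kappa$ is bounded and $m$ is arbitrary, the first part of (i) holds for small $r$. It gives $w(2r)\ge r^2/2$, and the second part follows by convexity.

For $|v|_x\le r$, Taylor's formula gives $0\le W(x-2v)\le W(x)-2\nabla W(x)\cdot v+O(1)$. Hence $\nabla W(x)\cdot v\le\frac12W(x)+O(1)$, and Taylor's formula for $W(x+v)$ gives (ii).

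The same gradient bound shows that $\ln(1+W)$ is $\rho$-Lipschitz. Since $W\to\infty$, we get $\rho(0,x)\to\infty$. Therefore $\kappa\to0$ uniformly on the $\rho$-ball of radius $2R$ about $x$, and \eqref{sc} gives the rest of (iii).

For (iv), $h=dw/d\ell=bw'\ge0$ satisfies $dh/d\ell=1+hb'\ge1-\kappa h/2$. Take a Euclidean ball outside which $\kappa\le\delta$. The part of the ray inside it has length $O_\delta(1)$. On each of the at most two remaining pieces, $dh/d\ell\ge\frac12$ whenever $h\le1/\delta$. Thus $h\ge1/\delta$ on each piece after an initial length $2/\delta$. Integrating gives (iv).
\end{proof}

By (iii), every bounded $\omega\geq0$ that tends to zero at infinity is dominated by a gauge, namely
\begin{equation}\label{env}
\epsilon(x)=\sup_y\,\big(\omega(y)+e^{-|y|}\big)e^{-\rho(x,y)}.
\end{equation}
We shall also use the elementary relations
\begin{equation}\label{phi}
\Phi(te^{-z})=e^{-z}\big[\Phi(t)-(t-1)z\big]+\Phi(e^{-z}),\qquad |t-1|\lesssim\sqrt{\Phi(t)}+\Phi(t).
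\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}: sufficiency and part (c)]
Let $V$ be a potential. Its roughness is locally bounded because $q\ln q$ is integrable. Let $\epsilon$ be any gauge for $V$ with $\kappa^2+\eta\lesssim\epsilon$; one exists by \eqref{env}.

Take $\lambda=\nabla V(m)$. The resulting map $m\mapsto\mu$ is a homeomorphism of $\R^d$, so we may let $|m|\to\infty$. Use the coordinates $x=m+\nabla^2V(m)^{-1/2}u$, and put
\[
\gamma=qe^V,\qquad \Delta=W-|u|^2/2,\qquad f=\phi\,\gamma e^{-\Delta},\qquad Z=\int f\,du,\qquad\epsilon_m=\epsilon(m).
\]
In these coordinates $p_\mu$ has density $f/Z$.

\emph{Anharmonicity.} By Lemma~\ref{geom}(iv), for every $\delta>0$,
\begin{equation}\label{gauge}
\epsilon(y)\lesssim_\delta\epsilon_me^{\delta W(x)}\qquad\text{for }y\in[m,x].
\end{equation}
Hence \eqref{sc} gives $|\ln w''|\le\ell(x)\max_{[m,x]}\kappa\lesssim_\delta\sqrt{\epsilon_m}\,e^{\delta W(x)}$ along this segment. Integrate $|w''-1|\le(w''+1)|\ln w''|$ twice, and absorb the resulting factor $W+|u|^2/2$ using Lemma~\ref{geom}(i). For every $\delta>0$ we obtain the first of the bounds
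\begin{equation}\label{delta}
|\Delta|\lesssim_\delta\sqrt{\epsilon_m}\,e^{\delta W},\qquad
\min(1,|\Delta|)\lesssim_\delta\sqrt{\epsilon_m}\,e^{\delta|u|^2}.
\end{equation}
The second follows by applying the first at $x$ if $|\Delta|\le1$ there, and otherwise at a point of $[m,x]$ where $|\Delta|=1$. In both cases $W\le1+|u|^2/2$ at the point used.

Treating the two signs of $\Delta$ separately, and using $|u|\lesssim 1+W$, we find $c>0$ such that
\begin{equation}\label{dom}
\begin{aligned}
\phi\,\Phi(e^{-\Delta})&\le\Delta^2e^{-W}+\phi\min(1,\Delta^2)\lesssim\epsilon_me^{-c|u|},\\
\phi\,|e^{-\Delta}-1|&\le|\Delta|e^{-W}+\phi\min(1,|\Delta|)\lesssim\sqrt{\epsilon_m}\,e^{-c|u|}.
\end{aligned}
\end{equation}

\emph{Roughness.} If $x\in E(y,r)$, Lemma~\ref{geom}(i),(ii) give $y\in E(x,1)$, $|E(x,1)|\lesssim|E(y,r)|$ and $e^{-3W(y)/4}\lesssim e^{-W(x)/2}$. Average the last inequality over $x\in E(y,r)$, multiply by $\Phi(\gamma(y))$ and integrate in $y$. Fubini's theorem and \eqref{gauge} yield
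\begin{equation}\label{rough}
\cR:=\int\Phi(\gamma)e^{-3W/4}du\lesssim\int\eta\,e^{-W/2}du\lesssim\epsilon_m\int e^{-W/4}du\lesssim\epsilon_m .
\end{equation}

\emph{Entropy and moments.} By \eqref{phi}, \eqref{delta} and the Cauchy--Schwarz inequality, for each polynomial $P$,
\begin{equation}\label{KP}
\begin{aligned}
K:=\int\phi\,\Phi(f/\phi)&=\int\phi\,\Phi(e^{-\Delta})+O\big(\cR+\sqrt{\epsilon_m\cR}\big),\\
\int P\,(f-\phi)&=\int P\phi\,(e^{-\Delta}-1)+O(\sqrt{\cR}).
\end{aligned}
\end{equation}
By \eqref{dom} and \eqref{rough}, these quantities are $O(\epsilon_m)$ and $O(\sqrt{\epsilon_m})$ respectively. So $Z\to1$, and the mean and covariance of $f/Z$ tend to $0$ and $I$. It follows that $|\mu-m|_m\to0$, $\epsilon(\mu)\sim\epsilon_m$ and $\Sigma_\mu^{-1}\sim\nabla^2V(m)\sim\nabla^2V(\mu)$.

Let $G$ be the Gaussian with the mean and covariance of $f/Z$. Since $\ln(G/\phi)$ is quadratic,
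\begin{equation}\label{pyth}
\cD(\mu)=D(f/Z\Vert G)=\frac{K-\Phi(Z)}Z-D(G\Vert\phi).
\end{equation}
Thus $\cD(\mu)\le K/Z=O(\epsilon(\mu))$. This proves sufficiency in (a) and (b), and the second sentence of (a).

\emph{Part (c).} Now $\cR=o(\epsilon_m)$, by dominated convergence in \eqref{rough}. Let $Q(u)$ be the cubic Taylor term of $W$ at $u=0$. For fixed $u$, Lemma~\ref{geom}(iii) and finitely many applications of \eqref{flat} along $[m,x]$ give $\Delta=Q+o(\sqrt{\epsilon_m})$. The bounds \eqref{dom} allow dominated convergence in \eqref{KP}, so
\[
K=\frac12\int Q^2\phi+o(\epsilon_m),\qquad\int P\,(f-\phi)=-\int PQ\phi+o(\sqrt{\epsilon_m}).
\]
As $Q$ is odd, $Z=1+o(\sqrt{\epsilon_m})$ and $G$ has covariance $I+o(\sqrt{\epsilon_m})$. The mean of $G$ is $-\int uQ\phi+o(\sqrt{\epsilon_m})$. Then \eqref{pyth} becomes
\[
\cD(\mu)=\frac12\left[\int Q^2\phi-\Big|\int uQ\phi\Big|^2\right]+o(\epsilon_m).
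\]
The bracket is the squared norm of the degree-three Hermite component of $Q$, which equals $3!\,\kappa(m)^2/36$. Finally $\kappa(\mu)^2=\kappa(m)^2+o(\epsilon_m)$ by \eqref{flat}.
\end{proof}

For necessity we must recover moments from entropy. On the line, the first assertion of the next lemma is contained in \cite{BKR99}. The second is a weighted Pinsker inequality in the manner of \cite{BV}.

\begin{lemma}\label{mom}
If $\cD\to0$, then all moments of $g_\mu$ converge to those of $\phi$, and for every polynomial $P$,
\[
\Big(\int P\,(g_\mu-\phi)\Big)^2\le\Big(2\int P^2\phi+o(1)\Big)\cD(\mu).
\]
\end{lemma}

\begin{proof}
By Pinsker's inequality $g_\mu\to\phi$ in $L^1$. Hence $\liminf\int e^{t\cdot u}g_\mu\ge e^{|t|^2/2}$ for each $t$. Suppose the limit superior is larger for some $t$. The intermediate value theorem then gives $c>1$, $|\mu_n|\to\infty$ and $t_n\to t_*$ with $\int e^{t_n\cdot u}g_{\mu_n}=ce^{|t_n|^2/2}$. The probability densities $h_n\propto e^{t_n\cdot u}g_{\mu_n}$ converge in $L^1_{\rm loc}$ to $\phi(u-t_*)/c$.

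In the original coordinates $h_n$ is a minimizer $p_{\nu_n}$, and $\liminf\int\min(p_{\nu_n},p_{\mu_n})>0$. Since $\psi$ is superlinear, $p_{\mu_n}$ gives vanishing mass to every compact set. So no subsequence of $p_{\nu_n}$ is tight, and $|\nu_n|\to\infty$. By Pinsker's inequality again, $\|h_n-G_n\|_1\to0$ for some Gaussians $G_n$. Their local limit is nonzero, so their means and covariances are bounded. The limit therefore has mass one, which contradicts $c>1$.

Thus the moment generating functions converge, and so do the moments. Now apply the standard inequality $(t-1)^2\le\frac23(t+2)\Phi(t)$ at $t=g_\mu/\phi$. With Cauchy--Schwarz it bounds the left side of the claim by $\frac23\cD(\mu)\int P^2(g_\mu+2\phi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}: necessity]
Assume $\cD\to0$, and now use the coordinates $x=\mu+\Sigma_\mu^{1/2}u$. By Lemma~\ref{mom}, the cumulants of $g_\mu$ of orders $3,4,5$ are $O(\sqrt{\cD(\mu)})$. At $u=0$ we have $\nabla_u^2\psi^*=I$. Since $\nabla\psi^*$ inverts $\nabla\psi$, the $u$-derivatives of $\psi^*$ of orders $3,4,5$ at $u=0$ are polynomials in those cumulants, without constant term. The same then holds for the derivatives of orders $1,2,3$ of $\ln\det\Sigma_x=-\ln\det\nabla^2\psi^*(x)$. Consequently, at $u=0$,
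\begin{equation}\label{jets}
\nabla_u(V_0-\lambda\cdot x),\qquad\nabla_u^2V_0-I,\qquad\nabla^3_uV_0\qquad\text{are all }O(\sqrt{\cD(\mu)}).
\end{equation}

In particular $\nabla^2V_0\ge\frac12\nabla^2\psi^*$ outside a ball $B$. Integrating along rays gives $V_0\ge\frac12\psi^*-O(1+|x|)$, so $V_0$ is superlinear. We make it convex as follows. Take $L>\max_BV_0$ and a smooth convex function $\chi$ that is constant on $(-\infty,L]$ and equals the identity on $[L+2,\infty)$. The Hessian of $\chi\circ V_0$ is nonnegative, and it is positive where $V_0\geq L+2$. Add a small multiple of a smooth compactly supported function that equals $|x|^2$ near $\{V_0\le L+2\}$. The result $V$ has positive Hessian and equals $V_0$ outside a compact set. By \eqref{jets} it has $\kappa^2=O(\cD)$, so it is admissible.

Let $\epsilon$ be any gauge for $V$ with $\cD=O(\epsilon)$; one exists by \eqref{env} with $\omega=\min(1,\cD)$. For large $|\mu|$ we have $|u|\le2$ on $E(\mu,1)$. On this ellipsoid, \eqref{jets}, Lemma~\ref{geom}(iii) and Taylor's formula give
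\[
V(x)=V_0(\mu)+\lambda\cdot(x-\mu)+|u|^2/2+O(\sqrt{\epsilon(\mu)}).
\]
On the other hand $q(x)=(\det\Sigma_\mu)^{-1/2}g_\mu(u)e^{-\psi^*(\mu)-\lambda\cdot(x-\mu)}$. Therefore
\[
qe^V=(g_\mu/\phi)\,e^{O(\sqrt{\epsilon(\mu)})}\qquad\text{on }E(\mu,1).
\]
By \eqref{phi}, $\Phi(te^{-z})\lesssim\Phi(t)+z^2$ for $|z|\le1$. Since $\phi$ is bounded below on $|u|\le2$ and $\cD=\int\phi\,\Phi(g_\mu/\phi)$, we get $\eta\lesssim\cD+\epsilon\lesssim\epsilon$. So $V$ is a potential, and $\kappa^2+\eta=O(\epsilon)$.
\end{proof}

We now return to the setting of \cite{Smerlak}. Let $q$ be a density on $\R$ satisfying only \eqref{tail} and $\int q|\ln q|<\infty$, and let $\mu\to+\infty$. Kasahara's theorem \cite{Kasahara,BGT} states that $\psi(\lambda)\sim\sup_{x>0}(\lambda x-Cx^\alpha)$. The monotone density theorem \cite{BGT} states that $F\sim cx^k$, with $c,k\ne0$ and $F'$ eventually monotone, implies $F'\sim ckx^{k-1}$. Since $\psi$ is convex, they give
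\begin{equation}\label{kas}
\lambda\sim C\alpha\mu^{\alpha-1},\qquad\psi\sim C(\alpha-1)\mu^\alpha .
\end{equation}
Write $\sigma^2$ for the variance of $p_\mu$, and put
\[
s_0(x)=\frac{x^{1-\alpha/2}}{\sqrt{C\alpha(\alpha-1)}},\qquad c_\alpha=\frac{(2-\alpha)^2}{12\,C\alpha(\alpha-1)},\qquad\text{so that}\quad s_0'^2=3c_\alpha x^{-\alpha}.
\]

\begin{theorem}\label{line}
Let $q$ satisfy \eqref{tail} and $\int q|\ln q|<\infty$. Let $V$ range over $C^3$ functions on right half-lines with $V''>0$ and $V'\to\infty$. All limits are at $+\infty$.

(a) $\cD\to0$ if and only if $s'^2+\eta\to0$ for some $V$. For $\beta>0$, $\cD=O(\mu^{-\beta})$ if and only if $s'^2+\eta=O(x^{-\beta})$ for some $V$.

(b) Always $\limsup\mu^\alpha\cD(\mu)\ge c_\alpha$.

(c) If $\alpha\ne2$ and some $V$ has $s\sim s_0$, $s'\sim s_0'$ and $\eta=o(x^{-\alpha})$, then $\sigma\sim s_0(\mu)$ and $\cD(\mu)\sim c_\alpha\mu^{-\alpha}$.
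\end{theorem}

The coefficient stated in \cite{Smerlak} is $2c_\alpha$. To deduce Theorem~\ref{line} from Theorem~\ref{main}, we first check that only the right tail matters.

\begin{lemma}\label{local}
With $q$ as in Theorem~\ref{line}, replace $q$ on $(-\infty,x_0)$ by any $\tilde q\ge0$ such that $\int_{-\infty}^{x_0}e^{\lambda_0x}\tilde q\,(1+|\ln\tilde q|)<\infty$ for some $\lambda_0$. At equal $\lambda\to\infty$, this changes $\mu$ and $\sigma$ by factors $1+o(1)$, and it changes $\cD$ by $O((1+\cD)e^{-\psi/2})$. If $|\ln q|$ grows at most polynomially at $+\infty$, it changes $d\cD/d\lambda$ by $O(e^{-\psi/2})$.
\end{lemma}

\begin{proof}
For $1<v<v'$, bounding $e^{\lambda x}$ below by $e^{\lambda v\mu}$ and using \eqref{tail} and \eqref{kas} gives
\begin{equation}\label{ld}
\int_{v\mu}^{v'\mu}p_\mu\ge\exp\Big(-C\mu^\alpha\big[v^\alpha-1-\alpha(v-1)+o(1)\big]\Big).
\end{equation}
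Letting $v\downarrow1$ shows that $\sigma^{-2}\le e^{o(\psi)}$.

Put $I_k=\int x^ke^{\lambda x}q$ and $J_k=\int x^ke^{\lambda x}q\ln q$, so that $I_0=e^\psi$ and
\[
\cD=\tfrac12\ln(2\pi e\sigma^2)+(J_0+\lambda I_1)/I_0-\ln I_0 .
\]
If $\cD$ is infinite it remains so, and we may assume it finite. Since $\int e^{\pm x}p_\mu\le e^{O(\psi)}$, Jensen's inequality gives $|I_k|/I_0=O(\psi^k)$. Hence $|J_0|/I_0\le\cD+e^{o(\psi)}$. The replacement changes each $I_k$ and $J_k$ by $O(e^{\lambda x_0})$, which is at most $e^{o(\psi)}$. This proves the first claims.

The derivative $d\cD/d\lambda$ is a polynomial in $\lambda$, $\sigma^{-2}$ and finitely many ratios $I_k/I_0$ and $J_k/I_0$. Under the growth assumption all of these are at most $e^{o(\psi)}$ in size. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{line}]
By Lemma~\ref{local} we may replace $q$ by a multiple of $q(|x|)$, which satisfies the standing assumptions. If $s'\to0$, the convexification used for $V_0$ turns $V(|x|)$ into an admissible function on $\R$ by a change on a compact set. Parts (a) and (c) now follow from Theorem~\ref{main} with power gauges. In (c), condition \eqref{flat} holds because $V'''=-2s'/s^3$ is asymptotic to a nonzero multiple of $x^{\alpha-3}$ and $s=o(x)$.

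Suppose (b) fails. Then $\alpha\ne2$ and $\cD\to0$. We have
\[
\frac{d\lambda}{d\mu}=\sigma^{-2},\qquad\frac{d\sigma}{d\mu}=\frac12\int(u^3-3u)\,g_\mu .
\]
Lemma~\ref{mom} gives $(d\sigma/d\mu)^2\le(3+o(1))\cD$. So eventually $|d\sigma/d\mu|\le\theta|s_0'(\mu)|$ for some $\theta\in(0,1)$. If $\alpha<2$, integration gives $\sigma\le(\theta+o(1))s_0$. If $\alpha>2$, then $\sigma$ has a finite limit, which is zero because $\lambda/\mu\to\infty$. Integration from infinity then gives the same bound. In both cases $\lambda\ge(\theta^{-2}+o(1))C\alpha\mu^{\alpha-1}$, contradicting \eqref{kas}.
\end{proof}

\section{Representation as transport}

In one dimension we may regard $\lambda$ as time, as in \cite{Smerlak}, and we index $p$ and $g$ by $\lambda$. The flow $\partial_\lambda p=(x-\mu)p$ can be written as a continuity equation,
\[
\partial_\lambda p+\partial_x(\tau p)=0,\qquad\tau(x)=\frac1{p(x)}\int_x^\infty(y-\mu)p(y)\,dy .
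\]
The velocity $\tau>0$ is the Stein kernel of $p$ \cite{Stein}; see \cite{NPS} for its use in entropy bounds.

The periodic orbit \eqref{counter} shows that no functional of $g_\lambda$ is strictly monotone along every non-Gaussian orbit. A strict Lyapunov function therefore needs a restriction on the prior. For $q=e^{-V}$, conditions on $s=(V'')^{-1/2}$ are natural, because tilting does not change $s$.

\begin{theorem}\label{H}
Let $V$ be $C^3$ on $(a,\infty)$, where $-\infty\le a<\infty$, with $V''>0$. Let $p_\lambda\propto e^{\lambda x-V}$ on $(a,\infty)$, for $\lambda$ in the open interval where this is normalizable.

(a) Suppose that $s$ is concave, or that $a=-\infty$ and $s$ is convex and nonincreasing. Then for all $\lambda$
\begin{equation}\label{prod}
\frac{d}{d\lambda}S(g_\lambda)=\frac1{2\sigma^2}\,\E\big[(\tau(X)-\tau(Y))(\tau'(Y)-\tau'(X))\big],
\end{equation}
where $X,Y\sim p_\lambda$ are independent, and the integrand is nonnegative. The derivative is strictly positive unless the family is Gaussian or shifted gamma.

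(b) Conversely, suppose that $S(g_\lambda)$ is nondecreasing when $V$ is replaced by $NV$, for arbitrarily large $N$. Then $|s'|$ is nonincreasing. Equivalently, $s$ is concave, or convex and nonincreasing.
\end{theorem}

The two conditions differ only for convex nonincreasing $s$ with $a$ finite, a case we leave open.

\begin{proof}
(a) Write $p=e^{-U}$, so that $U''=s^{-2}$. This density is bounded and has exponentially decaying tails. Convexity of $U$ gives
\begin{equation}\label{mills}
\tau\le|x-\mu|/|U'|+1/U'^2=O(|x|)\qquad\text{for large }|x| .
\end{equation}
If $a$ is finite then $\tau(a+)=0$, because $\tau p=\int_a^x(\mu-y)p\,dy$ and $p$ is bounded and monotone near $a$.

The kernel solves $\tau'=U'\tau-(x-\mu)$. Differentiate twice more and put $z=s\tau'-s'\tau$. The result is
\begin{equation}\label{wr}
(p\tau'')'=2ps^{-3}z,\qquad dz=s\tau''\,dx-\tau\,ds',
\end{equation}
where $ds'$ is a Stieltjes measure.

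Let $s$ be concave. If $a=-\infty$, then $s$ is constant and $p$ is Gaussian, so take $a$ finite. Suppose $J$ is a maximal open interval on which $\tau''>0$. By \eqref{wr}, $z$ increases on $J$. If $z\ge0$ somewhere in $J$, then $p\tau''$ increases from that point on. So $J$ is unbounded and $\tau''$ stays above a positive constant, contradicting \eqref{mills}. Hence $z<0$ on $J$. Then $p\tau''$ decreases on $J$, which forces $J$ to begin at $a$. On $J$, convexity of $\tau$ and $\tau(a+)=0$ give $\tau'\ge\tau/(x-a)$, while concavity and positivity of $s$ give $s'\le s/(x-a)$. So $z\ge0$, a contradiction. Thus $\tau$ is concave. Being positive, it is also nondecreasing.

Let $s$ be convex and nonincreasing on $\R$. Suppose $J$ is a maximal open interval on which $\tau''<0$, and take $x_1\in J$. Now $z$ decreases on $J$. If $z(x_1)\le0$, then \eqref{wr} keeps $p\tau''$ at or below its negative value at $x_1$ on all of $[x_1,\infty)$. If $z(x_1)>0$, the same holds on $(-\infty,x_1]$. Since $p$ is bounded, either conclusion contradicts $\tau>0$. Thus $\tau$ is convex. As $U''$ is nondecreasing, \eqref{mills} shows that $\tau$ is bounded at $+\infty$. So $\tau$ is nonincreasing.

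In both cases $\tau$ and $\tau'$ are monotone in opposite directions. The integrand in \eqref{prod} is therefore nonnegative, and it vanishes identically only if $\tau$ is affine. In that case $U'=(\tau'+x-\mu)/\tau$ shows that $p$ is Gaussian or shifted gamma.

It remains to prove \eqref{prod}. The function $\tau'$ has constant sign and is bounded at infinity, so $\tau'$ and $\tau\tau'$ are $p$-integrable. By \eqref{mills} and the behavior of $\tau$ at $a$, the identity $\E[(X-\mu)F]=\E[\tau F']$ holds without boundary terms for $F=U$, $\tau$, $x-\mu$ and $(x-\mu)^2$. Hence $\sigma^2=\E\tau$ and
\begin{align*}
\frac{dS(p)}{d\lambda}&=\E[(X-\mu)U]=\E[\tau U']=\E\tau',\\
\frac{d\sigma^2}{d\lambda}&=\E(X-\mu)^3=2\E[(X-\mu)\tau]=2\E[\tau\tau'].
\end{align*}
Since $S(g)=S(p)-\ln\sigma$, we obtain $dS(g)/d\lambda=-\mathrm{Cov}(\tau,\tau')/\sigma^2$, which is \eqref{prod}.

(b) Fix $m>a$, take $\lambda=NV'(m)$ and $x=m+s(m)u/\sqrt N$, and define $W$ and $\Delta$ from $NV$ as before. For fixed $u$ we have $\sqrt N\Delta\to-s'(m)u^3/3$. For a small $c>0$ and $|u|\le c\sqrt N$, we have $|\Delta|\lesssim|u|^3/\sqrt N$ and $W\ge u^2/4$, with constants depending on $m$. For larger $|u|$ convexity gives $W\ge c\sqrt N|u|/4$, so this region contributes exponentially little to \eqref{KP}. The computation for Theorem~\ref{main}(c) thus applies with $\gamma=1$ and $\epsilon_m=1/N$, and it gives
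\begin{equation}\label{lowT}
N\cD\underset{N\to\infty}{\longrightarrow} s'(m)^2/3 .
\end{equation}
Along the given sequence of $N$ the left side is nonincreasing in $m$. Hence so is the limit.
\end{proof}

\section{Applications}

\subsection{Driven Brownian particle among obstacles}

Consider an overdamped particle in $\R^d$ at unit temperature. Let the confining energy be continuous and equal to $C|x|^\alpha$ for large $|x|$, with $\alpha>1$. Let a measurable set $\mathcal O$ of hard obstacles be forbidden. Under a constant force $\lambda$ the Gibbs distribution is $p_\mu$, for a prior proportional at large $|x|$ to $e^{-C|x|^\alpha}\mathbf 1_{x\notin\mathcal O}$.

Take $V=C|x|^\alpha+\mathrm{const}$ outside a compact set, so that $qe^V$ is $0$ or $1$ there. For large $|x|$, $\eta(x)$ is then the fraction of $E(x,1)$ occupied by obstacles. This ellipsoid has diameter $O(|x|^{1-\alpha/2})$, so negative powers of $1+|x|^2$ are gauges. In a frame adapted to the radial direction, the entries of $\nabla^3V$ that can be nonzero are one radial entry and $3(d-1)$ mixed entries. Each contributes $12c_\alpha|x|^{-\alpha}$ to $\kappa^2$.

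By Theorem~\ref{main}, the Gibbs distribution becomes Gaussian at large force whenever the obstacle fraction tends to zero, however the obstacles are arranged. A fraction $O(|x|^{-\beta})$ gives $\cD=O(|\mu|^{-\min(\alpha,\beta)})$. For $\alpha\neq2$, a fraction $o(|x|^{-\alpha})$ gives
\[
\cD(\mu)\sim(3d-2)\,c_\alpha|\mu|^{-\alpha}.
\]
Such priors may vanish on open sets arbitrarily far out, so the pointwise hypotheses of \cite{BKR93,BNK,BBC} do not cover them.

\subsection{Natural selection}

If growth rates in a population are initially distributed as $q$, their distribution at time $t$ is proportional to $e^{tx}q(x)$. Theorem~\ref{H} shows that standardized entropy increases at \emph{all} times for $q\propto e^{-Cx^\alpha}$ on $(0,\infty)$ with $1<\alpha\le2$, and for the Gumbel density $e^{x-e^x}$. At late times a hypothesis on the tail is enough.

\begin{theorem}\label{selection}
Let $q$ satisfy $\int q|\ln q|<\infty$ and \eqref{tail} with $\alpha\ne2$. Suppose that $q=e^{-V}$ on some half-line $[x_0,\infty)$, where $V$ is $C^3$, $V''>0$ and $|s'|$ is nonincreasing. Then $dS(g_t)/dt>0$ for all large $t$, and
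\[
S(\phi)-S(g_t)\sim\frac{(2-\alpha)^2(C\alpha)^{1/(\alpha-1)}}{12(\alpha-1)}\,t^{-\alpha/(\alpha-1)}.
\]
\end{theorem}

\begin{proof}
For large $x$, convexity gives $e^{-V(x+1)}\le\int_x^\infty q\le e^{-V(x)}/V'(x)$, so $V\sim Cx^\alpha$. The functions $V'$, $V''$ and $s'$ are monotone. Three applications of the monotone density theorem give $V'\sim C\alpha x^{\alpha-1}$, $s\sim s_0$ and $s'\sim s_0'$. The asymptotic formula now follows from Theorem~\ref{line}(c) and \eqref{kas}.

If $\alpha<2$, then $s$ is concave, and we replace $q$ by zero on $(-\infty,x_0)$. If $\alpha>2$, then $s$ is convex and decreasing. We continue it to the left along its tangent at $x_0$, and extend $V$ by $V''=s^{-2}$; this gives $V=O(|x|)$ at $-\infty$. In both cases Theorem~\ref{H}(a) applies to the modified prior. By Lemma~\ref{local}, it suffices to show that its entropy production eventually exceeds $e^{-\psi/4}$.

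Fix $v>1$ and $x=v\mu$. Then $U'(x)=V'(x)-t\sim C\alpha(v^{\alpha-1}-1)\mu^{\alpha-1}$. Substitute $y=x+\zeta/U'(x)$ in the definition of $\tau$. The ratio $p(y)/p(x)$ is at most $e^{-\zeta}$ and tends to $e^{-\zeta}$, so $\tau(x)\sim(x-\mu)/U'(x)$. Thus
\[
\mu^{\alpha-2}\tau(v\mu)\to T(v)=\frac{v-1}{C\alpha(v^{\alpha-1}-1)} .
\]
Since $\tau$ is concave or convex, these functions and their $v$-derivatives converge locally uniformly on $(1,\infty)$. Moreover
\[
C\alpha(\alpha-1)\,T(1+h)=1-\frac{\alpha-2}2h+\frac{\alpha(\alpha-2)}{12}h^2+O(h^3),
\]
and $T$ is analytic at $1$. So $T$ and $T'$ are strictly monotone near $1$.

Choose two disjoint compact intervals $A_1,A_2\subset(1,\infty)$ in this neighborhood. By \eqref{ld}, if they are close enough to $1$, each $\mu A_i$ eventually has probability at least $e^{-\psi/10}$. On $\mu A_1\times\mu A_2$ the integrand of \eqref{prod} is $\gtrsim\mu^{3-2\alpha}$, and elsewhere it is nonnegative. Since $\sigma$ is polynomially bounded, the entropy production exceeds $e^{-\psi/4}$ for large $t$.
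\end{proof}

These results also explain a numerical observation in \cite{Smerlak}: for $V=x^2/2+\varepsilon x^4$, entropy begins to increase later as $\varepsilon$ decreases. Here $|s'|$ increases on $[0,(24\varepsilon)^{-1/2}]$ and decreases afterwards, so Theorem~\ref{selection} applies. With $y=\sqrt\varepsilon\,x$ we have $V=N(y^2/2+y^4)$, where $N=1/\varepsilon$. By \eqref{lowT}, for small $\varepsilon$ the final monotone regime cannot begin before a time of order $\varepsilon^{-1/2}$.

\section{Conclusion}

Under our standing assumptions, two local features of the prior decide whether a large mean produces a Gaussian in relative entropy: its anharmonicity and its roughness. Their combination $\kappa^2+\eta$ also determines which gauges bound the rate. The tail exponent alone gives a lower bound on the limit superior of $\mu^\alpha\cD$. Monotonicity of entropy is a finer property, governed in one dimension by the monotonicity of $|s'|$. We do not know an analogue of Theorem~\ref{H} in higher dimensions.

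\end{document}
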